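\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hPi}{\hat\Pi}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\law}{\operatorname{law}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Near-optimality of mean-field variational inference]{Near-optimality of mean-field variational inference in Wasserstein distance: Dimension-free bounds for well-conditioned posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

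\begin{abstract}
Mean-field variational inference replaces a posterior by the product distribution that is closest in Kullback--Leibler divergence.
Errors in means, standard deviations and quantiles are better measured by the Wasserstein distance, which is impractical to minimize.
We show that, for well-conditioned posteriors, minimizing the first nearly minimizes the second.
Suppose that the Hessian of the log posterior density is bounded in norm by $\beta$ and that the posterior satisfies Talagrand's transport inequality with constant $\alpha$.
In any dimension, and for any partition of the parameter into blocks, the $2$-Wasserstein error of a global Kullback--Leibler minimizer is at most $24\beta/\alpha$ times the smallest error of any product distribution.
If the posterior is also log-concave, the factor improves to $14(\beta/\alpha)^{1/2}$.
Both powers of $\beta/\alpha$ are optimal.
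For log-concave posteriors with bounded Hessian, the Poincar\'e constant can replace the transport constant, at the price of a term that is quadratic in the smallest error.
Minimizing the Fisher distance carries no such guarantee: the resulting error can stay bounded away from zero while $\beta/\alpha=2$ and the smallest error tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian analysis usually ends with a list of point estimates and uncertainties, and an approximate posterior should be judged by how well it reproduces them.
\citet{HKCB18} made the case that the Wasserstein distance is the appropriate loss for this purpose.
They showed that it controls errors in means, standard deviations and covariances, whereas a moderate Kullback--Leibler divergence does not.
They also observed that it is hard to use as an objective.
Their remedy was to bound it by a Fisher distance, which involves only gradients of log densities, and they cautioned that the bound can be loose.
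In practice the standard objective is still the Kullback--Leibler divergence, and in mean-field variational inference it is minimized over all distributions under which specified blocks of parameters are independent \citep{Blei17}.
This leaves a basic question.
How much accuracy is lost by minimizing the convenient divergence when the loss that matters is the Wasserstein distance?

Existing guarantees do not answer this question, because they bound the error by a stronger discrepancy.
For strongly log-concave posteriors, \citet{LMY24} bound the mean-field error by the mixed second derivatives of the log density, and \citet{Sheng25} prove that the mean-field solution is stable when the posterior is perturbed in Fisher distance.
\citet{Eldan18} controls the variational gap through the complexity of the gradient of the log density.
\citet{HKCB20} obtain computable Wasserstein bounds from R\'enyi divergences and moments.
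For Gaussian families, \citet{KR24} give large-sample rates, and \citet{MS23} analyze the shrinkage of variances when the posterior is itself Gaussian.
We know of no earlier result for general non-Gaussian posteriors that bounds the mean-field error by a multiple of the best Wasserstein error available in the family.

We prove such a bound.
Assume that the log posterior density has a Hessian bounded by $\beta$ and that the posterior satisfies Talagrand's inequality with constant $\alpha$, and put $\kappa=\beta/\alpha$.
Then every global minimizer $\hPi$ of the Kullback--Leibler divergence over the mean-field family $\cQ$ satisfies
\[
\W_2(\hPi,\Pi)\le 24\,\kappa\,\inf_{Q\in\cQ}\W_2(Q,\Pi),
\]
and $24\kappa$ can be replaced by $14\kappa^{1/2}$ if the posterior $\Pi$ is log-concave.
The factors do not depend on the number of blocks or on their sizes, and both exponents are optimal.
We also give a version for log-concave posteriors with bounded Hessian whose tails may be only exponential, which covers logistic regression.
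Neither the value of the Kullback--Leibler divergence nor the Fisher distance can deliver these results, since each can overstate the error by an unbounded factor when $\kappa=2$.
In the same example, minimizing the Fisher distance gives an error that exceeds the optimum by an unbounded factor.

The form of our bound is that of the lemma of \citet{Cea64} for Galerkin methods.
That lemma needs a linear approximating space and a smooth objective, but product distributions do not form a linear space, and entropy is not smooth in Wasserstein distance.
We recover a linear space from the stochastic control representation of entropy \citep{Follmer85,BD98,Lehec13}.
As in \citet{LMY24}, product distributions correspond to controls in which each block sees only its own noise.
Our main step is to take the part of the posterior's optimal control that couples the blocks and add it to the mean-field control.
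The energy of this part can be far larger than the squared Wasserstein error, but it cancels exactly.
What remains is controlled by a smoothed Fisher distance, which we show is bounded \emph{above} by the Wasserstein distance.
All proofs are in the Appendix.

\section{Preliminaries}

Write the posterior on $\R^d$ as $\Pi(d\theta)=e^{-U(\theta)}d\theta$, with the normalizing constant absorbed into $U$.
Throughout the paper we assume that $\Pi$ has finite second moments, that $U$ is twice continuously differentiable, and that for some $\beta>0$,
\begin{equation}\label{eq:smooth}
-\beta I_d\preceq\nabla^2U(\theta)\preceq\beta I_d\qquad(\theta\in\R^d).
\end{equation}
We use the same symbol for a distribution and its density.
The Euclidean norm is $|\cdot|$, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$.
The distance $\W_2(\eta,\eta')$ is the infimum of $\|X-X'\|$ over couplings of $X\sim\eta$ and $X'\sim\eta'$, and $\W_1$ is defined in the same way from $\E|X-X'|$.
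The $(2,\nu)$-Fisher distance of \citet{HKCB18} is
\[
d_{2,\nu}(\eta,\eta')=\left\{\int|\nabla\log\eta-\nabla\log\eta'|^2\,d\nu\right\}^{1/2}.
\]
The letters $c$ and $C$ denote positive universal constants whose values may change.

Fix a partition $\theta=(\theta^{(1)},\dots,\theta^{(m)})$ into blocks of any sizes.
The \emph{mean-field family} $\cQ$ consists of all products $Q^{(1)}\otimes\dots\otimes Q^{(m)}$ with finite second moments.
No parametric form is imposed on the factors.
The family is \emph{fully factorized} if $m=d$.
The benchmark is
\[
\delta=\inf_{Q\in\cQ}\W_2(Q,\Pi).
\]
The \emph{optimization gap} of $\hPi\in\cQ$ is
\[
g=\KL{\hPi}{\Pi}-\inf_{Q\in\cQ}\KL{Q}{\Pi},
\]
the amount by which its evidence lower bound falls short of the supremum.
The infimum is finite by \eqref{eq:smooth}.

The posterior satisfies \emph{Talagrand's inequality} with constant $\alpha>0$ if
\begin{equation}\label{eq:T}
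\W_2(\eta,\Pi)^2\le(2/\alpha)\,\KL{\eta}{\Pi}\qquad\text{for all distributions }\eta.
\end{equation}
This holds when $U$ is $\alpha$-strongly convex, and more generally under a logarithmic Sobolev inequality \citep{OV00}.
In particular, it holds for some $\alpha$ when $U$ satisfies \eqref{eq:smooth} and is strongly convex outside a ball \citep{Ma19}, so $\Pi$ may be multimodal.
Under \eqref{eq:T} we write $\kappa=\beta/\alpha$.
Applying \eqref{eq:T} to translates of $\Pi$ shows that $\kappa\ge1$.
A Kullback--Leibler minimizer in $\cQ$ then exists, since sublevel sets of the divergence are weakly compact, products form a weakly closed set, and finite divergence implies finite second moments.

\section{Kullback--Leibler divergence and Fisher distance}

For strongly convex $U$ there are two standard bounds on $\W_2(\hPi,\Pi)$.
One is \eqref{eq:T}.
The other is $\alpha^{-1}d_{2,\hPi}(\hPi,\Pi)$, the bound used by \citet{HKCB18}, which suggests minimizing the Fisher distance instead \citep[see][]{Yang19}.
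We test both on the following posterior.
Let $d=n+1$, $\theta=(x,y_1,\dots,y_n)$ and $b>0$, and put
\begin{equation}\label{eq:example}
U(\theta)=\tfrac12|\theta|^2+H(\theta)+\text{constant},\qquad
H(\theta)=\frac bn\sin x\sum_{j=1}^n\sin(n^{1/2}y_j).
\end{equation}

\begin{proposition}\label{prop:negative}
Let $\cQ$ be fully factorized and take $b=1/6$ in \eqref{eq:example}.
Then $\frac23I_d\preceq\nabla^2U\preceq\frac43I_d$, and the following hold as $n\to\infty$.

(A) The Kullback--Leibler minimizer $\hPi$ is unique, and
\[
\W_2(\hPi,\Pi)=\Theta(n^{-1}),\qquad \KL{\hPi}{\Pi}^{1/2}=\Theta(n^{-1/2}),\qquad d_{2,\hPi}(\hPi,\Pi)=\Theta(1).
\]

(B) Suppose that $\tilde Q$ minimizes $d_{2,Q}(Q,\Pi)$, up to an error $o(1)$, over the members of $\cQ$ with positive, continuously differentiable densities.
Then $\liminf_{n}\W_2(\tilde Q,\Pi)>0$.
\end{proposition}

In part (A), every product distribution has Kullback--Leibler divergence of order at least $n\delta^2$.
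So the obvious argument, which compares the divergence of $\hPi$ with that of a good competitor and then applies \eqref{eq:T}, cannot give a dimension-free multiple of $\delta$.
Part (B) shows that near-optimality is not a general feature of sensible objectives.
The Fisher minimizer distorts the marginal of $x$ in order to suppress oscillations that are almost invisible in Wasserstein distance.

\section{Smoothed Fisher distance}

Gaussian smoothing damps such oscillations.
For a distribution $\eta$, let $\eta_s$ be its convolution with $\mathcal N(0,sI_d)$.
Put $U_s=-\log\Pi_s$, and fix
\[
\tau=1/(4\beta).
\]

\begin{definition}
The \emph{smoothed Fisher distance} from $\eta$ to $\Pi$ is
\[
F(\eta)=\left\{2\int_0^\tau s\,d_{2,\eta_s}(\eta_s,\Pi_s)^2\,ds\right\}^{1/2}.
\]
\end{definition}

This quantity controls a particular coupling.
Let $\xi\sim\eta_\tau$, let $B$ be an independent standard Brownian motion, and consider
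\begin{align}
dX_t&=\nabla\log\eta_{\tau-t}(X_t)\,dt+dB_t,&X_0&=\xi,\label{eq:X}\\
dY_t&=-\nabla U_{\tau-t}(Y_t)\,dt+dB_t,&Y_0&=\xi.\label{eq:Y}
\end{align}
The first process reverses the heat flow of $\eta$, so $X_\tau\sim\eta$.
The second has the same starting point and noise but follows the score of the smoothed posterior.
Related couplings through a common Brownian motion are used by \citet{EMZ20} and \citet{AXY25}.

\begin{proposition}\label{prop:smoothed}
Assume \eqref{eq:smooth}.
Let $\eta$ have finite second moments and put $w=\W_2(\eta,\Pi)$.
Then
\[
\KL{\eta_\tau}{\Pi_\tau}\le2\beta w^2,\qquad F(\eta)^2\le\tfrac92w^2,\qquad \|X_\tau-Y_\tau\|\le\tfrac32F(\eta)\le3.2\,w.
\]
\end{proposition}

No convexity or tail condition is needed here, and $\eta$ need not have a density.
If $\eta$ is a product, then each block of $X_\tau$ depends only on the corresponding block of $(\xi,B)$.
The proposition says that $Y_\tau$ has the same structure up to an error of order $w$.

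\section{Wasserstein near-optimality via the smoothed Fisher distance}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:smooth} and \eqref{eq:T}.
For any partition into blocks, let $\hPi\in\cQ$ have optimization gap $g$.

(A) If $U$ is convex, then
\[
\W_2(\hPi,\Pi)\le14\,\kappa^{1/2}\,\delta+(2g/\alpha)^{1/2}.
\]

(B) Whether or not $U$ is convex,
\[
\W_2(\hPi,\Pi)\le24\,\kappa\,\delta+(2g/\alpha)^{1/2}.
\]
\end{theorem}

Thus no method that returns a product distribution can improve on an exact Kullback--Leibler minimizer by more than these factors, even with complete knowledge of the posterior.
The theorem does not require $\delta$ to be small.

\begin{remark}
When $U$ is strongly convex and satisfies \eqref{eq:smooth}, coordinate ascent reduces $g$ geometrically \citep{AL24,LZ24}.
Part (A) then gives a guarantee for the iterates of the usual algorithm.
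Without convexity, $g$ is still measured from the global optimum, and a local optimum may have a large gap.
\end{remark}

Part (A) follows from a statement that needs no transport inequality.
Although the divergence of $\hPi$ can be much larger than $\beta\delta^2$, the excess can be removed by a small displacement.

\begin{theorem}\label{thm:shift}
Assume \eqref{eq:smooth} and that $U$ is convex.
Let $\hPi\in\cQ$ have optimization gap $g$, let $Q\in\cQ$, and put $w=\W_2(Q,\Pi)$.
There is a distribution $\rho$ such that
\[
\W_2(\hPi,\rho)\le3.2\,w,\qquad \KL{\rho}{\Pi}^{1/2}\le7.6\,\beta^{1/2}w+g^{1/2}.
\]
\end{theorem}

To construct $\rho$, we run \eqref{eq:Y} from $Q_\tau$ and subtract from each block of $Y_\tau$ its conditional expectation given that block's own starting point and noise.
The remainder $Z$ is small by Proposition~\ref{prop:smoothed}.
We then add $Z$ to a draw from $\hPi$ built from the same Brownian motion.

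\subsection{Tightness of the bounds}

The two exponents in Theorem~\ref{thm:main} cannot be lowered, so convexity changes the worst case from order $\kappa$ to order $\kappa^{1/2}$.

\begin{proposition}\label{prop:tight}
Let $\cQ$ be fully factorized.

(A) For every $d\ge2$ there is a Gaussian posterior satisfying \eqref{eq:smooth} and \eqref{eq:T} with $\kappa=3d+1$ whose Kullback--Leibler minimizer satisfies
\[
\W_2(\hPi,\Pi)\ge\{(\kappa-4)/12\}^{1/2}\,\delta>0.
\]

(B) For arbitrarily large $\kappa$ there is a posterior, in sufficiently high dimension, that satisfies \eqref{eq:smooth} and \eqref{eq:T} and whose unique Kullback--Leibler minimizer satisfies $\W_2(\hPi,\Pi)\ge c\,\kappa\,\delta>0$.
\end{proposition}

\subsection{Posteriors with exponential tails}

Inequality \eqref{eq:T} forces Gaussian tails, and its constant may be determined by regions of negligible probability.
Every log-concave distribution, by contrast, satisfies a Poincar\'e inequality
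\begin{equation}\label{eq:P}
\var_\Pi(\phi)\le\sigma^2\int|\nabla\phi|^2\,d\Pi\qquad\text{for all locally Lipschitz }\phi,
\end{equation}
for some finite $\sigma$.

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:smooth} and \eqref{eq:P}, and that $U$ is convex.
For any partition into blocks, every Kullback--Leibler minimizer $\hPi$ over $\cQ$ satisfies
\[
\W_2(\hPi,\Pi)\le C\,(\beta\sigma^2)^{1/2}\,(1+\beta^{1/2}\delta)\,\delta.
\]
\end{theorem}

When $\delta\le\beta^{-1/2}$ this is again near-optimality, with $\beta\sigma^2$ in the role of $\kappa$.

\section{Applications}

\subsection{Point estimates and uncertainties}

Let $\mu_\eta$ be the mean of $\eta$, and let $\sigma_{\eta,j}$ and $q_{\eta,j}$ be the standard deviation and quantile function of its $j$th coordinate.

\begin{corollary}\label{cor:summaries}
Assume \eqref{eq:smooth} and \eqref{eq:T}, and let $\hPi$ be a Kullback--Leibler minimizer over $\cQ$.
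Then
\[
|\mu_{\hPi}-\mu_\Pi|^2+\sum_{j=1}^d(\sigma_{\hPi,j}-\sigma_{\Pi,j})^2
\le\sum_{j=1}^d\int_0^1\{q_{\hPi,j}(p)-q_{\Pi,j}(p)\}^2dp\le(24\kappa\delta)^2 .
\]
If $U$ is convex, the right-hand side can be replaced by $(14\kappa^{1/2}\delta)^2$.
\end{corollary}

The total error in the reported summaries is therefore controlled by the Wasserstein distance from the posterior to independence.
This is not a claim of near-optimality for each summary separately, since the product of the exact marginals reproduces all of them.

\subsection{Generalized linear models}

\citet{HKCB18} point out that the strong convexity constant often stays bounded as the sample size $N$ grows, because it comes only from the prior.
Logistic regression is the standard example.
Theorem~\ref{thm:exp} avoids this constant.
Consider a proper posterior with
\[
U(\theta)=\sum_{k=1}^N\psi_k(x_k^\top\theta)+V(\theta),\qquad 0\le\psi_k''\le L,\qquad 0\preceq\nabla^2V\preceq\beta_0I_d,
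\]
where the $x_k$ are covariates, $V$ is the negative log prior up to a constant, and all the functions are twice continuously differentiable.
For logistic regression $L=1/4$.

\begin{corollary}\label{cor:glm}
In this model, let $\varsigma^2$ be the largest eigenvalue of the posterior covariance, and put
$\bar\kappa=\varsigma^2\{L\,\lambda_{\max}(\sum_kx_kx_k^\top)+\beta_0\}$.
Every Kullback--Leibler minimizer $\hPi$ over $\cQ$ satisfies
\[
\W_2(\hPi,\Pi)\le C\left(\bar\kappa^{1/2}+\bar\kappa\,\delta/\varsigma\right)\delta .
\]
\end{corollary}

Suppose that $L$ and $\beta_0$ are bounded, $\lambda_{\max}(\sum_kx_kx_k^\top)=O(N)$ and $\varsigma^2=O(N^{-1})$.
Then $\bar\kappa=O(1)$.
Whenever $\delta=O(\varsigma)$, mean-field variational inference is then optimal up to a factor that depends on neither $N$ nor $d$.

\begin{remark}
Corollary~\ref{cor:glm} uses the recent proof of the Kannan--Lov\'asz--Simonovits conjecture, as presented by \citet{BKL26}.
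No other result here depends on it.
The earlier estimate of \citet{Klartag23} gives the same bound with an extra factor $\{\log(d+1)\}^{1/2}$.
\end{remark}

\section{Discussion}

A discrepancy can be used to certify an approximation or to choose one, and our results separate these roles.
For strongly log-concave posteriors the Fisher distance gives a computable certificate, but its minimizer can be far from optimal.
The value of the Kullback--Leibler divergence can also greatly overstate the error, yet under \eqref{eq:smooth} and \eqref{eq:T} its minimizer is optimal up to a factor that depends only on $\kappa$.
When a fully optimized mean-field approximation to a well-conditioned posterior has a large Wasserstein error, the family must therefore be enlarged or reparameterized.
Changing the objective can gain only a bounded factor.

Our bounds are comparisons with $\delta$ and do not provide a way to compute it.
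They use a global bound on the Hessian, and we have not optimized the numerical constants.
We have not shown that the quadratic term in Theorem~\ref{thm:exp} is necessary.
Finally, the proofs rely on orthogonality in $L^2$, so Wasserstein distances of other orders would need a further idea.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:negative}}

Let $\gamma$ be the standard normal distribution on $\R$, and put $\omega=n^{1/2}$.
The diagonal and off-diagonal parts of $\nabla^2H$ each have operator norm at most $b$.
Hence
\begin{equation}\label{eq:Hbounds}
(1-2b)I_d\preceq\nabla^2U\preceq(1+2b)I_d .
\end{equation}
Also $|\nabla H|^2\le2b^2$.

\begin{lemma}\label{lem:example}
Fix $b>0$ in \eqref{eq:example} and let $\cQ$ be fully factorized.
For all sufficiently large $n$:
\begin{enumerate}
\item[(i)] the unique Kullback--Leibler minimizer is $\gamma^{\otimes d}$, and $cb^2/n\le\KL{\gamma^{\otimes d}}{\Pi}\le Cb^2/n$;
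\item[(ii)] $\delta\le Cb/n$;
\item[(iii)] $cb^2/n\le\W_2(\gamma^{\otimes d},\Pi)\le C(b+b^2)/n$;
\item[(iv)] $\Pi$ satisfies \eqref{eq:T} with a universal constant $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Lambda(a)=\log\int e^{-a\sin\omega y}\,\gamma(dy),\qquad \nu_a(dy)=e^{-a\sin\omega y-\Lambda(a)}\gamma(dy).
\]
Then $\Lambda$ is even, $0\le\Lambda''\le1$, and $\Lambda(a)=a^2(1-e^{-2n})/4+O(a^4)$ uniformly in $n$.
Put $a(x)=(b/n)\sin x$.
Under $\Pi$, the conditional law of $(y_1,\dots,y_n)$ given $x$ is $\nu_{a(x)}^{\otimes n}$.
The marginal of $x$ is $\lambda=M^{-1}e^{n\Lambda(a(x))}\gamma$, where $M=\int e^{-H}d\gamma^{\otimes d}$.
Therefore, uniformly in $x$,
\begin{equation}\label{eq:marginal}
\log M=\frac{b^2}{4n}\gamma(\sin^2)+o(n^{-1}),\qquad
\frac{d\lambda}{d\gamma}(x)=1+\frac{b^2}{4n}\{\sin^2x-\gamma(\sin^2)\}+o(n^{-1}).
\end{equation}

(i) For $Q=Q^{(0)}\otimes\dots\otimes Q^{(n)}$ let $k_j=\KL{Q^{(j)}}{\gamma}$, $m_0=\E_Q\sin x$, and $m_j=\E_Q\sin\omega y_j$ for $j\ge1$.
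Pinsker's inequality gives $m_j^2\le2k_j$, so
\[
\KL{Q}{\Pi}-\log M=\sum_{j=0}^nk_j+\frac bn\,m_0\sum_{j=1}^nm_j\ge(1-bn^{-1/2})\sum_{j=0}^nk_j .
\]
For $n>b^2$ the unique minimizer is thus $\gamma^{\otimes d}$, with value $\log M$.

(ii) For $|a|\le1$, the density $d\nu_a/d\gamma$ has period $2\pi/\omega$ and oscillation at most $C|a|$.
It therefore equals a constant plus $G'$, for a function $G$ with $\sup|G|\le C|a|/\omega$.
If $\gamma(\phi)=0$, then integration by parts, the Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality give
\[
\int\phi\,d\nu_a=\int G(y)\{y\phi(y)-\phi'(y)\}\,\gamma(dy)\le2\sup|G|\,\gamma(\phi'^2)^{1/2}.
\]
\citet{Peyre18} shows that $\W_2(\nu,\gamma)\le2\sup\{\nu(\phi)-\gamma(\phi):\gamma(\phi'^2)\le1\}$.
Hence $\W_2(\nu_{a(x)},\gamma)\le Cbn^{-3/2}$.
Coupling conditionally on $x$ gives $\delta\le\W_2(\lambda\otimes\gamma^{\otimes n},\Pi)\le Cb/n$.

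(iii) The function $\sin^2$ is $1$-Lipschitz, so \eqref{eq:marginal} gives
$\W_2(\gamma^{\otimes d},\Pi)\ge\lambda(\sin^2)-\gamma(\sin^2)\ge cb^2/n$.
Talagrand's inequality for $\gamma$ and \eqref{eq:marginal} give
$\W_2(\lambda,\gamma)^2\le2\var_\gamma(d\lambda/d\gamma)\le Cb^4/n^2$.
The upper bound follows from this and the coupling in (ii).

(iv) Let $n\ge\max(b,b^2)$.
The log densities of $\lambda$ and $\nu_{a(x)}$ with respect to $\gamma$ have oscillation at most $2$.
The logarithmic Sobolev inequality is stable under bounded perturbations and products, and it implies Talagrand's inequality \citep[Chapters 5 and 9]{BGL14}.
So $\lambda$ and $\nu_{a(x)}^{\otimes n}$ satisfy Talagrand's inequality with constant $e^{-2}$.
Since $\KL{\nu_a}{\nu_{a'}}\le(a-a')^2/2$, it follows that
\[
\W_2(\nu_{a(x)}^{\otimes n},\nu_{a(x')}^{\otimes n})^2\le e^2(b^2/n)(x-x')^2\le e^2(x-x')^2.
\]
We finish with the coupling argument of \citet{Marton96}.
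Let $\eta$ have $x$-marginal $\lambda'$ and conditional laws $\eta^x$, and let $\eta'$ have $x$-marginal $\lambda'$ and conditional laws $\nu_{a(x)}^{\otimes n}$.
Then
\begin{align*}
\W_2(\eta,\eta')^2&\le2e^2\int\KL{\eta^x}{\nu_{a(x)}^{\otimes n}}\,\lambda'(dx),\\
\W_2(\eta',\Pi)^2&\le(1+e^2)\W_2(\lambda',\lambda)^2\le2e^2(1+e^2)\KL{\lambda'}{\lambda}.
\end{align*}
The triangle inequality and the chain rule for the divergence give \eqref{eq:T}.
\end{proof}

Now take $b=1/6$.
The Hessian bounds in the proposition are \eqref{eq:Hbounds}.
For a product $Q$ with $\ell_j=\log(dQ^{(j)}/d\gamma)$,
\begin{equation}\label{eq:fisherproduct}
d_{2,Q}(Q,\Pi)^2=\E_Q\{\ell_0'(x)+\partial_xH\}^2+\sum_{j=1}^n\E_Q\{\ell_j'(y_j)+bn^{-1/2}\sin x\cos\omega y_j\}^2 .
\end{equation}
If $Q=\mathcal N(0,s^2)\otimes\gamma^{\otimes n}$, then $\E_Q(\partial_xH)^2\le b^2/n$, and \eqref{eq:fisherproduct} converges to
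\[
f(s)=(s-s^{-1})^2+b^2(1-e^{-2s^2})/4.
\]
Since $f(1)=b^2\var_\gamma(\sin)/2>0$, part (A) follows from Lemma~\ref{lem:example}.

For part (B), note that $f'(1)>0$, and fix $s<1$ with $f(s)<f(1)$.
Then $d_{2,\tilde Q}(\tilde Q,\Pi)^2\le f(s)+o(1)$, which is eventually less than $1$.
By the Gaussian logarithmic Sobolev inequality and the bound on $\nabla H$,
\[
\sum_{j=0}^n\KL{\tilde Q^{(j)}}{\gamma}\le\tfrac12d_{2,\tilde Q}(\tilde Q,\gamma^{\otimes d})^2\le\tfrac12(1+2^{1/2}b)^2\le1 .
\]
Pinsker's inequality now gives $n^{-1}\sum_{j\ge1}\E_{\tilde Q}\cos^2\omega y_j\ge\frac12-n^{-1/2}$.
Bound the $j$th term of the sum in \eqref{eq:fisherproduct} below by its expected conditional variance given $y_j$.
This yields
\[
b^2(\tfrac12-n^{-1/2})\var_{\tilde Q^{(0)}}(\sin)\le f(s)+o(1),
\]
so $\limsup_n\var_{\tilde Q^{(0)}}(\sin)<\var_\gamma(\sin)$.
The standard deviations of a $1$-Lipschitz function under two distributions differ by at most their $\W_2$ distance.
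Hence $\W_2(\tilde Q,\gamma^{\otimes d})$ is bounded away from zero, while $\W_2(\gamma^{\otimes d},\Pi)\to0$. \qed

\section{Proof of Proposition~\ref{prop:smoothed}}

We first collect standard facts about the control representation of entropy, in the form that we need.
Let $B$ be a standard Brownian motion on $[0,\tau]$, let $\cF_0$ be a $\sigma$-field independent of $B$, and let $(\cF_t)$ be the augmented filtration that they generate.
Write $h$ for differential entropy.
A pair $(\xi,u)$ is \emph{admissible} if $\xi$ is $\cF_0$-measurable with finite second moments and finite entropy, and $u$ is progressively measurable with $\int_0^\tau\|u_t\|^2dt<\infty$.
Its trajectory and cost are
\[
X^{\xi,u}_t=\xi+B_t+\int_0^tu_r\,dr,\qquad
J(\xi,u)=-h(\xi)+\E\,U(X^{\xi,u}_\tau)+\frac12\int_0^\tau\|u_t\|^2dt .
\]
The cost is finite by \eqref{eq:smooth}.

\begin{lemma}\label{lem:control}
Assume \eqref{eq:smooth}.
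\begin{enumerate}
\item[(i)] For $0\le s\le\tau$, we have $-\frac43\beta I_d\preceq\nabla^2U_s\preceq\beta I_d$.
\item[(ii)] For every admissible pair, $J(\xi,u)\ge\KL{\law X^{\xi,u}_\tau}{\Pi}$, and
\[
J(\xi,u)=\KL{\law\xi}{\Pi_\tau}+\frac12\int_0^\tau\|u_t+\nabla U_{\tau-t}(X_t^{\xi,u})\|^2dt .
\]
\item[(iii)] For square-integrable $\xi$, equation \eqref{eq:Y} has a unique strong solution, and its drift is a square-integrable martingale on $[0,\tau]$.
\item[(iv)] Let $\eta$ have finite second moments and let $\xi\sim\eta_\tau$.
Equation \eqref{eq:X} has a unique strong solution, which is continuous in $L^2$ on $[0,\tau]$ and has $X_t\sim\eta_{\tau-t}$.
Its drift $u$ is a martingale on $[0,\tau)$ with $\|u_t\|^2\le d/(\tau-t)$.
Moreover,
\begin{equation}\label{eq:debruijn}
\KL{\eta_s}{\Pi_s}=\KL{\eta_\tau}{\Pi_\tau}+\frac12\int_s^\tau d_{2,\eta_r}(\eta_r,\Pi_r)^2dr\qquad(0<s\le\tau).
\end{equation}
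If $\KL{\eta}{\Pi}<\infty$, then $(\xi,u)$ is admissible and $J(\xi,u)=\KL{\eta}{\Pi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s>0$ we have $\nabla^2U_s(y)=s^{-1}I_d-s^{-2}\Sigma$, where $\Sigma$ is the covariance of the density proportional to $\exp\{-U(\theta)-|\theta-y|^2/(2s)\}$.
The Cram\'er--Rao and Brascamp--Lieb inequalities give $(s^{-1}+\beta)^{-1}I_d\preceq\Sigma\preceq(s^{-1}-\beta)^{-1}I_d$.
So the eigenvalues of $\nabla^2U_s$ lie between $-\beta/(1-\beta s)$ and $\beta/(1+\beta s)$, and $\beta s\le1/4$.

(ii) Write $X=X^{\xi,u}$.
The divergence of a drifted Brownian motion from Wiener measure is at most half the expected energy of the drift \citep[Proposition 1]{Lehec13}.
Applying this conditionally on $\xi$ gives
\[
\E\,\KL{\law(X_\tau\mid\xi)}{\mathcal N(\xi,\tau I_d)}\le\frac12\int_0^\tau\|u_t\|^2dt .
\]
Add $-h(\xi)+\E\,U(X_\tau)$ to both sides.
The left side becomes the divergence of $\law(\xi,X_\tau)$ from the density $(y,\theta)\mapsto\varphi_\tau(y-\theta)e^{-U(\theta)}$, where $\varphi_\tau$ is the $\mathcal N(0,\tau I_d)$ density.
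Passing to second marginals proves the inequality.

For the identity, integrating the quadratic upper bound on $U$ shows that $\exp\{-U+|\nabla U|^2/(2\beta)\}$ is bounded.
Thus $e^{-U}$ and its gradient are bounded, and $U_s$ and $\nabla U_s$ are jointly continuous on $[0,\tau]\times\R^d$.
By (i) they grow at most quadratically and linearly, uniformly in $s$.
For $s>0$ we have $\partial_sU_s=\frac12\Delta U_s-\frac12|\nabla U_s|^2$, so It\^o's formula gives
\begin{equation}\label{eq:ito}
\E\,U_{\tau-t}(X_t)+\frac12\int_0^t\|u_r\|^2dr=\E\,U_\tau(\xi)+\frac12\int_0^t\|u_r+\nabla U_{\tau-r}(X_r)\|^2dr\qquad(t<\tau).
\end{equation}
Let $t\uparrow\tau$ and subtract $h(\xi)$.

(iii) The drift is uniformly Lipschitz by (i).
Differentiating the equation for $U_s$ and applying It\^o's formula gives $d\{\nabla U_{\tau-t}(Y_t)\}=\nabla^2U_{\tau-t}(Y_t)\,dB_t$, and the integrand is bounded.

(iv) If $\vartheta\sim\eta$ and $B'$ is an independent Brownian motion, then $\vartheta+B'_{\tau-t}$ is a weak solution of \eqref{eq:X} on $[0,\tau)$, by time reversal \citep{Follmer85}.
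The drift is locally Lipschitz for $t<\tau$, so pathwise uniqueness holds and the solution is strong by the Yamada--Watanabe theorem.
The representation gives the marginals and the extension to $t=\tau$.
The formula $\nabla\log\eta_s(y)=-\E(B'_s/s\mid\vartheta+B'_s=y)$ gives the bound on $\|u_t\|$.
For $0<r<s$, the identity $\nabla\eta_s=\varphi_{s-r}*\nabla\eta_r$ says that
\[
\nabla\log\eta_s(\vartheta+B_s')=\E\{\nabla\log\eta_r(\vartheta+B'_r)\mid\vartheta+B_s'\}.
\]
With the Markov property, this shows that $u$ is a martingale.

De Bruijn's identity gives $\frac12\int_0^{\tau-s}\|u_t\|^2dt=h(\eta_\tau)-h(\eta_s)$.
Equation \eqref{eq:ito} needs finite energy only on $[0,t]$, and taking $t=\tau-s$ in it gives \eqref{eq:debruijn}.
If $\KL{\eta}{\Pi}<\infty$, then $h(\eta_s)\ge h(\eta)>-\infty$, so $\frac12\int_0^\tau\|u_t\|^2dt\le h(\eta_\tau)-h(\eta)$.
Hence $(\xi,u)$ is admissible and $J(\xi,u)\le\KL{\eta}{\Pi}$.
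Part (ii) gives equality.
\end{proof}

We now prove the three bounds in the proposition.
The first is $\KL{\eta_\tau}{\Pi_\tau}\le w^2/(2\tau)$.
It follows from joint convexity of the divergence, by writing both measures as mixtures of Gaussians over an optimal coupling of $\eta$ and $\Pi$.

For the second, put $D(s)=\W_2(\eta_s,\Pi_s)^2$, so that $D(s)\le D(0)=w^2$.
The curves $\eta_s$ and $\Pi_s$ solve continuity equations with velocities $-\frac12\nabla\log\eta_s$ and $\frac12\nabla U_s$, whose $L^2$ norms are at most $\frac12(d/s)^{1/2}$.
Hence $D$ is absolutely continuous on $[0,\tau]$.
If $(A,A')$ is the optimal coupling of $\eta_s$ and $\Pi_s$, then for almost every $s$ \citep[Theorem 23.9]{Villani09},
\[
D'(s)=\E\{\nabla\log\eta_s(A)^\top(A'-A)\}-\E\{\nabla U_s(A')^\top(A-A')\}.
\]
The first term is at most $h(\eta_s)-h(\Pi_s)$, by the tangent inequality for the displacement convex functional $-h$ \citep[Sections 10.1 and 10.4]{AGS08}.
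By Lemma~\ref{lem:control}(i),
\[
-\E\{\nabla U_s(A')^\top(A-A')\}\le\E\,U_s(A')-\E\,U_s(A)+\tfrac12\beta D(s).
\]
Since $\E\,U_s(A')=h(\Pi_s)$, we obtain $D'(s)\le-\KL{\eta_s}{\Pi_s}+\beta w^2/2$.
By \eqref{eq:debruijn} and Tonelli's theorem,
\[
F(\eta)^2\le4\int_0^\tau\KL{\eta_s}{\Pi_s}\,ds\le4(1+\beta\tau/2)\,w^2=\tfrac92w^2 .
\]

For the third, let $M_t$ be the drift of $X$ minus the drift of $Y$.
It is a martingale by Lemma~\ref{lem:control}(iii) and (iv), and $X_t-Y_t=\int_0^tM_r\,dr$.
Since $\E(M_r^\top M_{r'})=\|M_r\|^2$ for $r\le r'$,
\begin{equation}\label{eq:martingale}
\|X_t-Y_t\|^2=2\int_0^t(t-r)\|M_r\|^2dr .
\end{equation}
This holds for $t<\tau$, and for $t=\tau$ by continuity and monotone convergence.
In particular $\|X_t-Y_t\|$ is nondecreasing.
Adding and subtracting $\nabla U_{\tau-t}(X_t)$ and using Lemma~\ref{lem:control}(i), we get
\[
\|M_t\|\le d_{2,\eta_{\tau-t}}(\eta_{\tau-t},\Pi_{\tau-t})+\tfrac43\beta\,\|X_\tau-Y_\tau\| .
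\]
The measure $2(\tau-t)\,dt$ on $[0,\tau]$ has mass $\tau^2$.
So \eqref{eq:martingale} and Minkowski's inequality give $\|X_\tau-Y_\tau\|\le F(\eta)+\frac13\|X_\tau-Y_\tau\|$.
The left side is finite and $\frac32(\frac92)^{1/2}<3.2$, which completes the proof. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:shift}}

\subsection*{The construction}
This part uses only \eqref{eq:smooth}.
We may assume that $g<\infty$.
Fix $Q\in\cQ$ and put $w=\W_2(Q,\Pi)$.
Let $\xi\sim Q_\tau$ be independent of $B$, and take $\cF_0=\sigma(\xi)$.
Let $\mathcal G_i$ be generated by $\xi^{(i)}$ and the path of $B^{(i)}$.
These $m$ $\sigma$-fields are independent because $Q_\tau$ is a product.
For a square-integrable random vector $A$ in $\R^d$, define
\[
(PA)^{(i)}=\E(A^{(i)}\mid\mathcal G_i)\qquad(i=1,\dots,m).
\]
Then $P$ is an orthogonal projection in $L^2$, and every vector in its range has its law in $\cQ$.
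The increments of $B$ after time $t$ are independent of $\cF_t$, so $P$ preserves $\cF_t$-measurability.
Applied at each time, $P$ therefore maps controls of finite energy to controls of finite energy, after choosing progressive versions.
It also commutes with integration in time.

Let $Y$ solve \eqref{eq:Y}, with drift $v_t=-\nabla U_{\tau-t}(Y_t)$, and set
\[
z_t=v_t-Pv_t,\qquad Z=\int_0^\tau z_t\,dt=Y_\tau-PY_\tau .
\]
Let $X$ solve \eqref{eq:X} with $\eta=Q$.
That equation decouples into blocks and its solution is strong, so $X_\tau$ is in the range of $P$.
Proposition~\ref{prop:smoothed} and Lemma~\ref{lem:control}(ii) give
\begin{equation}\label{eq:ZK}
\|Z\|\le\|Y_\tau-X_\tau\|\le3.2\,w,\qquad K:=J(\xi,v)=\KL{Q_\tau}{\Pi_\tau}\le2\beta w^2 .
\end{equation}

Next we realize $\hPi$ on the same space.
Let $T^{(i)}$ be the optimal transport map from the $i$th factor of $Q_\tau$ to that of $\hPi_\tau$, and put $\hat\xi^{(i)}=T^{(i)}(\xi^{(i)})$.
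The map $\xi\mapsto\hat\xi$ is the gradient of a convex function, so it is optimal, and
\begin{equation}\label{eq:xi}
\|\hat\xi-\xi\|=\W_2(\hPi_\tau,Q_\tau)\le\W_2(\hPi,Q)\le\W_2(\hPi,\Pi)+w .
\end{equation}
Let $\hat X$ solve \eqref{eq:X} with $\eta=\hPi$, starting point $\hat\xi$ and the same $B$, and let $\hat u$ be its drift.
This equation also decouples, so $P\hat u_t=\hat u_t$.
Lemma~\ref{lem:control}(iv) gives $\hat X_\tau\sim\hPi$ and $J(\hat\xi,\hat u)=\KL{\hPi}{\Pi}$.
The trajectory of $(\xi,Pv)$ ends at $PY_\tau$, whose law is in $\cQ$.
By Lemma~\ref{lem:control}(ii) and the definition of $g$,
\begin{equation}\label{eq:optimal}
J(\hat\xi,\hat u)\le J(\xi,Pv)+g .
\end{equation}

Finally, let $\tilde Y$ be the trajectory of $(\hat\xi,\hat u+z)$, so that $\tilde Y_\tau=\hat X_\tau+Z$.
Put $\tilde J=J(\hat\xi,\hat u+z)$ and $\rho=\law\tilde Y_\tau$.
Then
\begin{equation}\label{eq:rho}
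\W_2(\hPi,\rho)\le3.2\,w,\qquad\KL{\rho}{\Pi}\le\tilde J<\infty .
\end{equation}
Since $z_t$ is orthogonal to both $\hat u_t$ and $Pv_t$,
\begin{align*}
\tilde J&=J(\hat\xi,\hat u)+\frac12\int_0^\tau\|z_t\|^2dt+\E\{U(\tilde Y_\tau)-U(\tilde Y_\tau-Z)\},\\
K&=J(\xi,Pv)+\frac12\int_0^\tau\|z_t\|^2dt+\E\{U(Y_\tau)-U(Y_\tau-Z)\}.
\end{align*}
On subtracting, the energy of $z$ cancels, and \eqref{eq:optimal} yields
\begin{equation}\label{eq:key}
\tilde J\le K+g+S,\qquad S=\E\{U(\tilde Y_\tau)-U(\tilde Y_\tau-Z)-U(Y_\tau)+U(Y_\tau-Z)\}.
\end{equation}
It remains to bound the second difference $S$.

\subsection*{Proof of Theorem~\ref{thm:shift}}
Convexity gives $U(\tilde Y_\tau)-U(\tilde Y_\tau-Z)\le\nabla U(\tilde Y_\tau)^\top Z$.
Condition \eqref{eq:smooth} gives $U(Y_\tau-Z)-U(Y_\tau)\le-\nabla U(Y_\tau)^\top Z+\beta|Z|^2/2$.
Hence
\begin{equation}\label{eq:Sconvex}
S\le\Gamma\|Z\|+\tfrac12\beta\|Z\|^2,\qquad\text{where }\Gamma=\|\nabla U(\tilde Y_\tau)-\nabla U(Y_\tau)\| .
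\end{equation}

To bound $\Gamma$, consider the average $(\bar\xi,\bar u)$ of the pairs $(\xi,v)$ and $(\hat\xi,\hat u+z)$.
Its trajectory ends at $(Y_\tau+\tilde Y_\tau)/2$.
Since $(\xi,\hat\xi)$ is an optimal coupling, displacement convexity \citep{McCann97} gives $h(\bar\xi)\ge\{h(\xi)+h(\hat\xi)\}/2$.
In particular the averaged pair is admissible.
The energy is convex in the control.
A convex function with $\beta$-Lipschitz gradient satisfies
\[
U\{(\theta+\theta')/2\}\le\tfrac12\{U(\theta)+U(\theta')\}-(8\beta)^{-1}|\nabla U(\theta)-\nabla U(\theta')|^2
\]
\citep[Theorem 2.1.5]{Nesterov04}.
Costs are nonnegative by Lemma~\ref{lem:control}(ii), so
\[
0\le J(\bar\xi,\bar u)\le\tfrac12(\tilde J+K)-\Gamma^2/(8\beta).
\]

Put $r=(\tilde J+K)^{1/2}$ and $\zeta=\beta^{1/2}\|Z\|$.
We have shown that $\Gamma\le2\beta^{1/2}r$.
Thus \eqref{eq:key} and \eqref{eq:Sconvex} give $r^2\le2K+g+2\zeta r+\zeta^2/2$.
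By \eqref{eq:ZK},
\[
(r-\zeta)^2\le2K+g+\tfrac32\zeta^2\le(4.4)^2\beta w^2+g .
\]
Therefore $\tilde J^{1/2}\le r\le7.6\,\beta^{1/2}w+g^{1/2}$, and \eqref{eq:rho} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
(A) By Theorem~\ref{thm:shift}, \eqref{eq:T} and $\kappa\ge1$,
\[
\W_2(\hPi,\Pi)\le3.2\,w+(2/\alpha)^{1/2}(7.6\,\beta^{1/2}w+g^{1/2})\le14\,\kappa^{1/2}w+(2g/\alpha)^{1/2}.
\]
Take the infimum over $Q\in\cQ$.

(B) Put $R=(2\tilde J/\alpha)^{1/2}$.
By \eqref{eq:rho}, \eqref{eq:T} and \eqref{eq:xi},
\begin{equation}\label{eq:R}
\W_2(\hPi,\Pi)\le3.2\,w+R,\qquad\|\hat\xi-\xi\|\le4.2\,w+R .
\end{equation}
Write the drift of $\tilde Y$ as $-\nabla U_{\tau-t}(\tilde Y_t)+e_t$.
Lemma~\ref{lem:control}(ii) gives $\int_0^\tau\|e_t\|^2dt\le2\tilde J=\alpha R^2$.
Hence $\int_0^\tau\|e_t\|\,dt\le(\alpha\tau)^{1/2}R\le R/2$.
The Lipschitz constant of $\nabla U_s$ is at most $1/(3\tau)$, so Gr\"onwall's inequality gives
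\[
\|\tilde Y_\tau-Y_\tau\|\le e^{1/3}\left(\|\hat\xi-\xi\|+R/2\right)\le5.88\,w+2.1\,R .
\]
By \eqref{eq:smooth},
\[
S=\int_0^1\E\left[\{\nabla U(\tilde Y_\tau-sZ)-\nabla U(Y_\tau-sZ)\}^\top Z\right]ds\le\beta\,\|Z\|\,\|\tilde Y_\tau-Y_\tau\| .
\]
Substituting these bounds and \eqref{eq:ZK} into \eqref{eq:key}, and multiplying by $2/\alpha$, gives
\[
R^2\le2g/\alpha+42\,\kappa w^2+13.5\,\kappa wR .
\]
It follows that $R\le13.5\,\kappa w+6.5\,\kappa^{1/2}w+(2g/\alpha)^{1/2}$.
Insert this in \eqref{eq:R}, use $\kappa\ge1$, and take the infimum over $Q\in\cQ$. \qed

\section{Proof of Proposition~\ref{prop:tight}}

In both parts $\Pi$ is not a product, so $\delta>0$ because $\cQ$ is closed in $\W_2$.

(A) Let $\Pi$ be the centered Gaussian with precision matrix $I_d+3\,\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones.
The eigenvalues of this matrix are $3d+1$, once, and $1$, with multiplicity $d-1$.
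So we may take $\alpha=1$ and $\beta=3d+1$.
The mean-field solution for a Gaussian keeps the mean and the diagonal of the precision matrix, as follows from the fixed-point characterization of \citet[Theorem 1.1]{LMY24}.
Thus $\hPi=\mathcal N(0,I_d/4)$.
All the covariance matrices involved commute, so
\[
\W_2(\hPi,\Pi)^2\ge\frac{d-1}4=\frac{\kappa-4}{12},\qquad\delta\le\W_2\{\mathcal N(0,I_d),\Pi\}=1-\kappa^{-1/2}\le1 .
\]

(B) Take \eqref{eq:example} with $b\ge1$ and $n$ sufficiently large.
By \eqref{eq:Hbounds} and Lemma~\ref{lem:example}(iv), conditions \eqref{eq:smooth} and \eqref{eq:T} hold with $\beta=3b$ and a universal $\alpha$.
So $\kappa$ is a universal multiple of $b$.
Lemma~\ref{lem:example}(i)--(iii) give $\W_2(\hPi,\Pi)\ge cb\,\delta$. \qed

\section{Proof of Theorem~\ref{thm:exp}}

Put $\ell(r)=\min(r,r^2)$ for $r\ge0$.
We use three known results about a distribution $\nu$ on $\R^d$ with a positive, continuously differentiable density and Poincar\'e constant $\sigma_\nu^2$.
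\begin{enumerate}
\item[(a)] For every $\eta$ there is a coupling of $A\sim\eta$ and $A'\sim\nu$ with $\E\,\ell(|A-A'|/\sigma_\nu)\le C\,\KL{\eta}{\nu}$ \citep{BGL01}.
\item[(b)] For every $\eta\ll\nu$, we have $\W_2(\eta,\nu)^2\le2\sigma_\nu^2\var_\nu(d\eta/d\nu)$ \citep[Theorem 1.1]{Liu20}.
\item[(c)] If $\nu$ is log-concave, then $\sigma_\nu\le C\sup_\phi\int|\phi-\nu(\phi)|\,d\nu$, where the supremum is over $1$-Lipschitz functions \citep{Milman09}.
\end{enumerate}

First we check that $\hPi$ is log-concave.
Since $U$ is convex and $e^{-U}$ is integrable, $U$ grows at least linearly.
Let $\bar U^{(i)}$ be the integral of $U$ against all factors of $\hPi$ except the $i$th.
It is finite, convex and continuously differentiable, and it grows at least linearly.
The density proportional to $\exp(-\bar U^{(i)})$ thus has finite second moments, and it is the unique optimal $i$th factor when the others are fixed.
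So it is the $i$th factor of $\hPi$.

Fix $Q\in\cQ$ and put $w=\W_2(Q,\Pi)$.
The Cram\'er--Rao inequality gives $\beta\sigma^2\ge1$.
Take $\rho$ from Theorem~\ref{thm:shift} with $g=0$.
Glue an optimal coupling of $\hPi$ and $\rho$ to the coupling of $\rho$ and $\Pi$ from (a).
Since $\ell(r+r')\le4r^2+4\ell(r')$, we obtain $A\sim\hPi$ and $A'\sim\Pi$ such that $D=|A-A'|/\sigma$ satisfies
\[
\E\,\ell(D)\le\epsilon:=C\beta w^2 .
\]
In particular $\W_1(\hPi,\Pi)\le\sigma(\epsilon^{1/2}+\epsilon)$.
For $1$-Lipschitz $\phi$ we have $\int|\phi-\hPi(\phi)|\,d\hPi\le\sigma+2\W_1(\hPi,\Pi)$.
Hence (c) gives $\sigma_{\hPi}\le C\sigma(1+\epsilon)$.

Let $E$ be the event $\{D\le1+2\epsilon\}$, and let $p$ be the probability of its complement.
Markov's inequality gives $p\le\epsilon/(1+2\epsilon)\le\min(\epsilon,\frac12)$.
On $E$ we have $D^2\le(1+2\epsilon)\ell(D)$, so $\E(D^2\mid E)\le2\epsilon(1+2\epsilon)$.
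The conditional laws of $A$ and $A'$ given $E$ have densities at most $(1-p)^{-1}$ with respect to $\hPi$ and $\Pi$.
These densities therefore have variance at most $2p$.
By (b) and the triangle inequality,
\[
\W_2(\hPi,\Pi)\le2(\sigma_{\hPi}+\sigma)p^{1/2}+\sigma\{2\epsilon(1+2\epsilon)\}^{1/2}\le C\sigma(\epsilon^{1/2}+\epsilon).
\]
Take the infimum over $Q\in\cQ$. \qed

\section{Proofs of Corollaries \ref{cor:summaries} and \ref{cor:glm}}

In Corollary~\ref{cor:summaries}, the $j$th integral is the squared $\W_2$ distance between the $j$th marginals, so the sum is at most $\W_2(\hPi,\Pi)^2$.
For real random variables $A$ and $A'$, the Cauchy--Schwarz inequality gives
\[
\E(A-A')^2\ge(\E A-\E A')^2+\{\var(A)^{1/2}-\var(A')^{1/2}\}^2 .
\]
This proves the first inequality, and Theorem~\ref{thm:main} with $g=0$ gives the rest.

In Corollary~\ref{cor:glm}, $U$ is convex and satisfies \eqref{eq:smooth} with $\beta=\bar\kappa/\varsigma^2$.
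The Poincar\'e constant of a log-concave distribution is at most a universal multiple of the largest eigenvalue of its covariance \citep[Theorem 1.1]{BKL26}.
Apply Theorem~\ref{thm:exp} with $\sigma=C\varsigma$. \qed

\begin{thebibliography}{99}

\bibitem[Alberts et~al.(2025)]{AXY25}
Alberts, T., Xu, Y. \& Ye, Q. (2025). Joint stochastic localization and applications. arXiv:2505.13410.

\bibitem[Ambrosio et~al.(2008)]{AGS08}
Ambrosio, L., Gigli, N. \& Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem[Arnese \& Lacker(2024)]{AL24}
Arnese, M. \& Lacker, D. (2024). Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.

\bibitem[Bakry et~al.(2014)]{BGL14}
Bakry, D., Gentil, I. \& Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

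\bibitem[Bizeul et~al.(2026)]{BKL26}
Bizeul, P., Klartag, B. \& Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

\bibitem[Blei et~al.(2017)]{Blei17}
Blei, D.~M., Kucukelbir, A. \& McAuliffe, J.~D. (2017). Variational inference: A review for statisticians. \emph{J. Am. Statist. Assoc.} \textbf{112}, 859--877.

\bibitem[Bobkov et~al.(2001)]{BGL01}
Bobkov, S.~G., Gentil, I. \& Ledoux, M. (2001). Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} \textbf{80}, 669--696.

\bibitem[Bou\'e \& Dupuis(1998)]{BD98}
Bou\'e, M. \& Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} \textbf{26}, 1641--1659.

\bibitem[C\'ea(1964)]{Cea64}
C\'ea, J. (1964). Approximation variationnelle des probl\`emes aux limites. \emph{Ann. Inst. Fourier} \textbf{14}, 345--444.

\bibitem[Eldan(2018)]{Eldan18}
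Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} \textbf{28}, 1548--1596.

\bibitem[Eldan et~al.(2020)]{EMZ20}
Eldan, R., Mikulincer, D. \& Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Ann. Probab.} \textbf{48}, 2494--2524.

\bibitem[F\"ollmer(1985)]{Follmer85}
F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, 156--163. Springer.

\bibitem[Huggins et~al.(2018)]{HKCB18}
Huggins, J.~H., Kasprzak, M., Campbell, T. \& Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505.

\bibitem[Huggins et~al.(2020)]{HKCB20}
Huggins, J.~H., Kasprzak, M., Campbell, T. \& Broderick, T. (2020). Validated variational inference via practical posterior error bounds. In \emph{Proc. AISTATS}. arXiv:1910.04102.

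\bibitem[Katsevich \& Rigollet(2024)]{KR24}
Katsevich, A. \& Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} \textbf{52}. arXiv:2301.02168.

\bibitem[Klartag(2023)]{Klartag23}
Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper 4.

\bibitem[Lacker et~al.(2024)]{LMY24}
Lacker, D., Mukherjee, S. \& Yeung, L.~C. (2024). Mean field approximations via log-concavity. \emph{Int. Math. Res. Not.} \textbf{2024}, 6008--6042.

\bibitem[Lavenant \& Zanella(2024)]{LZ24}
Lavenant, H. \& Zanella, G. (2024). Convergence rate of random scan coordinate ascent variational inference under log-concavity. \emph{SIAM J. Optim.} \textbf{34}.

\bibitem[Lehec(2013)]{Lehec13}
Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49}, 885--899.

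\bibitem[Liu(2020)]{Liu20}
Liu, Y. (2020). The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.} \textbf{25}. arXiv:1902.04196.

\bibitem[Ma et~al.(2019)]{Ma19}
Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N. \& Jordan, M.~I. (2019). Sampling can be faster than optimization. \emph{Proc. Nat. Acad. Sci.} \textbf{116}, 20881--20885.

\bibitem[Margossian \& Saul(2023)]{MS23}
Margossian, C.~C. \& Saul, L.~K. (2023). The shrinkage-delinkage trade-off: An analysis of factorized Gaussian approximations for variational inference. In \emph{Proc. UAI}. arXiv:2302.09163.

\bibitem[Marton(1996)]{Marton96}
Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. \emph{Ann. Probab.} \textbf{24}, 857--866.

\bibitem[McCann(1997)]{McCann97}
McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} \textbf{128}, 153--179.

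\bibitem[Milman(2009)]{Milman09}
Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} \textbf{177}, 1--43.

\bibitem[Nesterov(2004)]{Nesterov04}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Otto \& Villani(2000)]{OV00}
Otto, F. \& Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} \textbf{173}, 361--400.

\bibitem[Peyre(2018)]{Peyre18}
Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} \textbf{24}, 1489--1501.

\bibitem[Sheng et~al.(2025)]{Sheng25}
Sheng, S., Wu, B., Gonz\'alez-Sanz, A. \& Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.

\bibitem[Villani(2009)]{Villani09}
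Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Yang et~al.(2019)]{Yang19}
Yang, Y., Martin, R. \& Bondell, H. (2019). Variational approximations using Fisher divergence. arXiv:1905.05284.

\end{thebibliography}

\end{document}
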